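# Learning to Detect Events on an Unknown Graph: Exact Risk and Computational Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

An outbreak too weak to be seen at any single location can be detected by scanning the network over which it spreads. When that network is unknown, a detector must be learned from past outbreaks, which are equally weak and carry no labels. We determine how many such examples are needed. Consider $N$ nodes, an unknown graph of maximum degree $\Delta$, an arbitrary distribution of connected events of size about $k$, and signal $\mu$ in Gaussian noise. In a weak-signal regime, we prove that the minimax detection risk after $J$ unlabeled events is asymptotically
$$\min\left\{1,\ \frac{N\Delta\log N}{Jk(\mu^2-2\log\Delta)}\right\}$$
above the threshold $\mu^2=2\log\Delta$. Below this threshold, even the true graph does not suffice. We then give a polynomial-time algorithm that learns a weighted graph from $(N/k)^{2+o(1)}$ examples and reaches the same threshold. Under a planted clique hypothesis, its exponent is optimal whenever a fixed fraction of the training examples contain no event. Efficient learning then needs essentially the square of the statistically sufficient sample size.

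## 1 Introduction

Disease surveillance and sensor monitoring both require detecting small increases in activity over a few related locations. A graph describing which locations are related greatly reduces the number of subsets to examine, and so makes weaker events detectable. In practice, the relevant graph may depend on travel or contact patterns that nobody has recorded.

Somanchi and Neill (2017) proposed learning the graph from *unlabeled* examples, in which the data at each node are observed but the affected subset is not. In their simulations, the learned graph detected new outbreaks at least as early as the true graph. Their consistency theorem assumes that every affected node outranks every unaffected node, and that every true edge occurs as a two-node event. With so strong a signal, the affected subset can be found without any graph. Their theory therefore leaves open the case that motivates the problem, where the graph is needed to see events at all.

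In this paper we treat that case. We find the exact asymptotic risk as a function of the number of training examples (§3). We then give an efficient graph learning algorithm and a matching computational lower bound (§4). No model of contagion is assumed.

### 1.1 Graph-Based Event Detection

We use the Gaussian form of the scan statistic (Kulldorff, 1997; Patil and Taillie, 2004). Let $V$ be a set of $N$ nodes. An example with affected subset $S$ is a vector of standardized counts
$$X=\mu\mathbf 1_S+Z,\qquad Z\sim\mathcal N(0,I_N),\quad \mu>0.$$
Given a graph $G$, the scan maximizes the log-likelihood ratio over connected subsets of size $k$:
$$F_G(X)=\max_{|S|=k,\ S\text{ connected in }G}\Big(\mu\sum_{v\in S}X_v-\frac{k\mu^2}{2}\Big).$$
The maximum of an empty set is $-\infty$.

When $k$ is polynomially smaller than $\sqrt N$, detection without a graph requires $\mu^2$ of order $\log N$ (Ingster, 1997; Donoho and Jin, 2004). With a known graph of maximum degree $\Delta$ and $k\gg\log N$, a union bound shows that order $\log\Delta$ suffices. We ask whether this gain can be learned.

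## 2 Problem Formulation

An *instance* consists of a graph $G_T$ on $V$ with maximum degree at most $\Delta$, and a distribution $\mathbf D$ on subsets $S$ that are connected in $G_T$ and satisfy $k\le|S|\le2k$. Both are unknown and otherwise arbitrary.

We observe independent training examples $X^1,\dots,X^J$. Each has $S\sim\mathbf D$ with probability $p$, and $S=\emptyset$ otherwise. Here $p\in(0,1]$ is fixed. The case $p=1$ is the main setting of Somanchi and Neill, and $p<1$ is their noisy training setting. The parameters $N,k,\Delta,\mu,p$ are known.

A *detector* sees the training data and a new example $X$, and decides whether to raise an alarm. Its *risk* is the probability of an alarm when $X$ has $S=\emptyset$, plus the probability of no alarm when $X$ has $S\sim\mathbf D$. Both probabilities include the randomness of training. Let $\mathcal R^*$ be the smallest worst-case risk over all randomized detectors. We have three goals:

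1) Find the signal strength at which detection becomes possible.

2) Determine $\mathcal R^*$ as a function of $J$.

3) Determine how many examples a polynomial-time detector needs.

## 3 Theoretical Development

Limits are taken as $N\to\infty$, with $k,\Delta,\mu,J$ depending on $N$. Logarithms are natural, and $\xi$ denotes a standard normal variable. We assume throughout:

*(A1)* $k/\log N\to\infty$, and $k\le N^\kappa$ for a fixed $\kappa<1/2$.

*(A2)* $\mu^2=o(\log N)$, and $\Delta\ge4$ is even with $\log\Delta=o(\log N)$.

Define
$$h=\frac{\mu^2}{2}-\log\Delta,\qquad J^*=\frac{N\Delta\log N}{2pkh}.$$
These quantities have a simple interpretation. An affected node supplies $\mu^2/2$ units of information, of which $\log\Delta$ are spent on following the event through the graph. The remainder $h$ is available for learning the $N\Delta/2$ edges, each of which costs $\log N$.

We begin with a counting bound. Let $w$ be nonnegative symmetric edge weights with $\sum_v w(u,v)\le1$ for each $u$. The *cost* of a tree or forest is the sum of $\log(1/w(e))$ over its edges.

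**Lemma 1.** *At most $4^je^c$ trees with $j$ edges and cost at most $c$ contain a given node. In particular, a graph of maximum degree $\Delta$ has at most $N(4\Delta)^k$ connected subsets of size $k$.*

Our optimal detector rates a graph by its total scan score on the training data, in the spirit of Somanchi and Neill. It clips the scores and averages over graphs, where their method selects one graph. Set
$$b=\log N+k\log(4\Delta),\qquad z=k\mu,\qquad \Lambda=k\mu^2/2-b-2z,$$
and let $f_G=\min\{\Lambda,(F_G-b-z)_+\}$. With sums over the set $\mathcal G$ of graphs of maximum degree at most $\Delta$, define
$$g_j(X)=\log\frac{\sum_G\exp\big(f_G(X)+\sum_{i<j}f_G(X^i)\big)}{\sum_G\exp\big(\sum_{i<j}f_G(X^i)\big)}.$$
The *averaged scan* draws $j$ uniformly from $\{1,\dots,J\}$ and raises an alarm if $g_j(X)\ge z$.

**Lemma 2.** *Let $h_0=\mu^2/2-3\mu-\log(4\Delta)-(\log N)/k$. If $h_0\ge\mu$, then on every instance the averaged scan has risk at most*
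$$\frac{N\Delta\log N}{2pJkh_0}+\frac4p\,e^{-k/2}.$$

For sharp constants we add one assumption:

*(A3)* $\mu\to\infty$ and $\mu^2\log k=o(\log N)$.

**Lemma 3.** *Fix $\varepsilon>0$.*

*a) If (A3) holds and $\mu^2\ge(2+\varepsilon)\log\Delta$, then $\mathcal R^*\ge(1-o(1))\min\{1,J^*/J\}$.*

*b) Without (A3), $\mathcal R^*\ge(1-o(1))\min\{1,\,c_\kappa N\Delta\log N/(pJk\mu^2)\}$ for a constant $c_\kappa>0$.*

**Lemma 4.** *Suppose that $\mu^2\le\frac14\log\Delta$, or that (A3) holds and $\mu^2\le(2-\varepsilon)\log\Delta$ for a fixed $\varepsilon\in(0,2)$. Then there is an instance on which every detector has risk at least $1-o(1)$, even if it is told $G_T$ and $\mathbf D$.*

The lemmas are proved in the Appendix.

**Theorem 1.** *Fix $\varepsilon\in(0,2)$, and let $1\le J\le N^{O(1)}$.*

*a) If (A3) holds and $\mu^2\ge(2+\varepsilon)\log\Delta$, then*
$$\mathcal R^*=(1+o(1))\min\left\{1,\ \frac{N\Delta\log N}{pJk(\mu^2-2\log\Delta)}\right\}.$$

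*b) If (A3) holds and $\mu^2\le(2-\varepsilon)\log\Delta$, then $\mathcal R^*\to1$.*

*c) Without (A3), $\mathcal R^*$ is of order $\min\{1,J^*/J\}$ when $\mu^2\ge200\log\Delta$, and $\mathcal R^*\to1$ when $\mu^2\le\frac14\log\Delta$.*

*Proof.* A detector that never raises an alarm has risk 1. By (A1), $e^{-k/2}$ is smaller than every negative power of $N$, so it is negligible next to $J^*/J$.

In part a), $h$ is of order $\mu^2$ and $h_0=(1-o(1))h$, so Lemmas 2 and 3a match. In the first case of part c), $h_0\ge\mu^2/4\ge\mu$ for large $N$, so Lemmas 2 and 3b match up to a constant. The remaining claims follow from Lemma 4. ∎

For bounded degree and a sufficiently large constant signal, order $(N/k)\log N$ unlabeled examples are thus necessary and sufficient.

The proof of Lemma 2 uses only that *some* graph in $\mathcal G$ has a connected $k$-subset inside every event. If the true graph is dense but its events can be connected by a sparse graph, the averaged scan run with the smaller degree bound works at the sparse graph's threshold. This is one way in which learning can outperform the true graph, as Somanchi and Neill observed empirically.

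## 4 Learning Graph Structure

The averaged scan sums over exponentially many graphs. We now learn a single weighted graph in polynomial time. Throughout §§4.1–4.4, fix $\varepsilon>0$ and assume $\mu^2\ge(2+\varepsilon)\log\Delta$.

The algorithm learns two kinds of edges. A sequence of matchings joins most of a typical event into moderately large pieces, at a cost of about $\log\Delta$ per edge. A denser graph then supplies the few expensive edges needed to join those pieces. The parameters are
$$\tau=\frac{\log N}{\mu^2},\quad s=\lceil\tau^{1/3}\rceil,\quad R=\Delta s,\quad Q=\lceil\Delta\tau^2\rceil,\quad \ell=\lceil6\tau Q^2\rceil,\quad \eta=\frac{k}{N\Delta\tau^2}.$$
Note that $\tau\to\infty$, that $\tau=o(k)$, and that $R,Q,\ell$ are $N^{o(1)}$.

**Algorithm 1: Weighted graph learning.** Each round uses fresh training examples.

1. Let $G_0$ be the empty graph. For $r=1,\dots,R$, estimate the merging gains $W_r(u,v)$ of §4.1. Find a maximum weight matching $M_r$ for these estimates, and set $G_r=G_{r-1}\cup M_r$.
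2. For $i=1,\dots,Q$, estimate the residual co-occurrences $W'_i(u,v)$ of §4.1. For each node $u$, form a list $\Gamma_{u,i}$ of the $\ell$ nodes $v\ne u$ with the largest estimates, among those not yet listed by $u$.
3. Let $H$ join $u$ and $v$ when each has listed the other.
4. Return the lists and the weights
$$w(e)=\sum_{r=1}^R\frac{\Delta\,\mathbf 1\{e\in M_r\}}{2(\Delta+r)^2}+\frac{\mathbf 1\{e\in H\}}{2Q\ell}.$$

Since $\sum_{r\ge1}\Delta/(\Delta+r)^2\le1$ and $H$ has degree at most $Q\ell$, the weights at each node sum to at most 1.

### 4.1 Edge Selection Methods

In this subsection, probabilities refer to a fresh example with $S\sim\mathbf D$. The graphs and lists already chosen are held fixed.

For $u\in S$, let $C_u$ be the component of $u$ in the induced graph $G_{r-1}[S]$. Put $a(u,v)=1/|C_u|$ if $u\in S$, $|C_u|\le s$ and $v\in S\setminus C_u$, and put $a(u,v)=0$ otherwise. The *merging gain* is
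$$W_r(u,v)=\mathbb E[a(u,v)+a(v,u)].$$
Let $c_r$ be the number of components of $G_r[S]$.

**Lemma 5.** *If all merging gains are estimated to within $\eta$, then for large $N$ and $0\le r\le R$,*
$$\mathbb E\,c_r\le\frac{64k\Delta}{\Delta+r}.$$

For the second kind of edge, raw co-occurrence is not enough: a true neighbor may be hidden among many nodes that co-occur with $u$ more often. However, events that contain many of those nodes can be detected by summing over them. We therefore set such events aside before ranking again.

A list $\Gamma$ *fires* if $\sum_{v\in\Gamma}X_v\ge\sqrt{6\ell\log N}$. Let $A_{u,i}$ be the event that none of $\Gamma_{u,1},\dots,\Gamma_{u,i-1}$ fires. For $v\ne u$ outside these lists, the *residual co-occurrence* is
$$W'_i(u,v)=\Pr(u\in S,\ v\in S,\ A_{u,i}).$$
Let $A$ be the event that no list of any node fires. Let $m(S)$ be the number of edges of $G_T[S]$ missing from $H$.

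**Lemma 6.** *If all residual co-occurrences are estimated to within $\eta$, then $\mathbb E[m(S)\mathbf 1_A]\le8k/\tau^2$.*

Both lemmas are proved in the Appendix.

### 4.2 Scanning the Learned Graph

Choose $\gamma=\gamma(\varepsilon)\in(0,1)$ such that $(1-\gamma)^2/2\ge1/(2+\varepsilon)+4\gamma$. Set
$$t=\lceil2\tau/\gamma\rceil,\qquad h_1=\log\Delta+2\gamma\mu^2.$$
Call a tree *cheap* if it has between $t$ and $3t$ edges and its cost per edge under $w$ is at most $h_1$. The detector raises an alarm if a list fires, or if the average of $X$ over the nodes of some cheap tree is at least $(1-\gamma)\mu$.

When $\gamma\mu^2<\log4$, the guarantee of §4.4 is trivial, and we let the detector never raise an alarm. We therefore assume $\gamma\mu^2\ge\log4$, which gives
$$\log4+h_1\le(1-\gamma)^2\mu^2/2-\gamma\mu^2.\tag{1}$$

### 4.3 Computational Complexity Analysis

We first show that the quantities in §4.1 can be estimated without labels. Let $\nu=\Pr(\xi>\mu)$, so that $\nu\le\frac12e^{-\mu^2/2}\le1/(2\Delta)$. Define
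$$Y_v=\frac{\mathbf 1\{X_v>\mu\}-\nu}{1/2-\nu}.$$
Given $S$, these variables are independent with means $\mathbf 1_S(v)$. Their variance is $(1-2\nu)^{-2}$ on $S$ and at most $4/\Delta$ off $S$. Hence
$$\mathbb E[Y_v^2\mid S]\le3,\qquad \mathbb E[(1-Y_v)^2\mid S]\le1+4/\Delta.\tag{2}$$

The event $A_{u,i}$ involves neither $X_u$ nor $X_v$. On a training example, $p^{-1}Y_uY_v\mathbf 1_{A_{u,i}}$ is therefore unbiased for $W'_i(u,v)$, and it has bounded second moment.

For the merging gain, write $\partial C$ for the set of neighbors of $C$ in $G_{r-1}$ that lie outside $C$. An unbiased estimate of $\mathbb E\,a(u,v)$ is
$$\frac1p\sum_C\frac{Y_v}{|C|}\prod_{x\in C}Y_x\prod_{x\in\partial C}(1-Y_x).$$
The sum is over sets $C\ni u$ that are connected in $G_{r-1}$, with $|C|\le s$ and $v\notin C\cup\partial C$. Since $G_{r-1}$ has degree at most $R$, Lemma 1 bounds the number of terms by $(4R)^s$. By (2), each term has second moment at most
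$$3^{s+1}(1+4/\Delta)^{Rs}\le3^{s+1}e^{4s^2}.$$
The estimate thus has second moment at most $\exp(O(s\log\Delta+s^2))=N^{o(1)}$.

A median of means over $N^{o(1)}\eta^{-2}$ examples estimates any one of these quantities to within $\eta$, with failure probability at most $N^{-4}$. There are $R+Q=N^{o(1)}$ rounds, each with at most $N^2$ estimates. Hence $(N/k)^2N^{o(1)}$ examples make all estimates accurate with probability $1-o(1)$. Algorithm 1 runs in polynomial time.

Finally, Lemma 1 and (1) show that at most
$$(3t+1)Ne^{3t\mu^2/2}=N^{O(1/\gamma)}$$
trees have at most $3t$ edges and cost at most $3th_1$. Edge costs are nonnegative, so these trees can be enumerated by adding one edge at a time. The scan also takes polynomial time.

### 4.4 Detection Power of the Learned Graph

**Theorem 2.** *Fix $\varepsilon>0$ and let $\mu^2\ge(2+\varepsilon)\log\Delta$. The detector above uses $(N/k)^{2+o(1)}$ unlabeled examples and time $N^{O_\varepsilon(1)}$. Uniformly over instances, its false alarm probability is $o(1)$ and its miss probability is at most $C_\varepsilon/\mu^2+o(1)$.*

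*Proof.* Take $C_\varepsilon=256/\gamma$. The bounds on samples and time were shown in §4.3.

Under the null, each of the $NQ$ lists fires with probability at most $N^{-3}$. By Lemma 1 and (1), the probability that a cheap tree raises an alarm is at most
$$\sum_{j=t}^{3t}N4^je^{h_1j}e^{-j(1-\gamma)^2\mu^2/2}\le3tNe^{-t\gamma\mu^2}\le3t/N.$$

For the miss probability, condition on all estimates being accurate, and draw $S\sim\mathbf D$. Build a forest $\Phi$ on $S$ by adding the edges inside $S$ from $M_1,\dots,M_R,H$ in that order, skipping any edge that is already present or closes a cycle.

At most $c_r$ edges are added after round $r$. An edge added in round $r$ costs at most
$$\log(2\Delta)+2\log(1+r/\Delta)\le\log(2\Delta)+2\sum_{i=0}^{r-1}\frac1{\Delta+i},$$
and an edge of $H$ costs at most $\log(2Q\ell)$. Thus $\Phi$ costs at most $|S|\log(2\Delta)+\Xi$, where
$$\Xi=2\sum_{i=0}^{R-1}\frac{c_i}{\Delta+i}+c_R\log(2Q\ell).$$
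Since $\log(2Q\ell)=O(\log\Delta+\log\tau)=o(s\mu^2)$, Lemma 5 gives $\mathbb E\,\Xi\le256k+o(k\mu^2)$. By Markov's inequality, $\Xi\le\gamma\mu^2k$ except with probability $C_\varepsilon/\mu^2+o(1)$. In that case,
$$\operatorname{cost}(\Phi)\le|S|\,(h_1-\gamma\mu^2/2).\tag{3}$$
By Lemma 6, except with probability $8/\sqrt\tau$, either a list fires or
$$m(S)\le k\tau^{-3/2}.\tag{4}$$

Suppose that $S$ satisfies (3) and (4). Since $G_T[S]$ is connected, $\Phi$ has at most $1+k\tau^{-3/2}$ components. Also $t(1+k\tau^{-3/2})=o(k)$. Its components with at least $t$ edges therefore contain $(1-o(1))|S|$ edges in total.

Each such component splits into edge-disjoint subtrees with between $t$ and $3t$ edges. To see this, root it, and while more than $3t$ edges remain, take a lowest node with at least $t$ edges below it. Each of its branches has at most $t$ edges, so we can remove branches totaling between $t$ and $2t$ edges.

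By (3), one of these subtrees has cost per edge at most $(1+o(1))(h_1-\gamma\mu^2/2)\le h_1$. So $S$ contains a cheap tree. This tree can be chosen as a function of $S$, independently of the noise. Its average falls below $(1-\gamma)\mu$ with probability at most $e^{-t\gamma^2\mu^2/2}\le N^{-\gamma}$. Adding the three failure probabilities completes the proof. ∎

Under (A3), the risk tends to zero, and Lemma 4 shows that the constant 2 cannot be lowered. For bounded degree, a constant signal achieves any fixed target risk.

### 4.5 Optimality of the Sample Size

Theorem 1 needs $(N/k)^{1+o(1)}$ examples, while Theorem 2 needs $(N/k)^{2+o(1)}$. We show that this gap is inherent, given the following hypothesis.

*(PC)* Let $c>0$ be fixed, $K\le n^{1/2-c}$, and $q=n^{-o(1)}$ with $q\le1/2$. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing $G(n,q)$ from $G(n,q)$ with a clique planted on $K$ uniformly random vertices.

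This is stronger than the usual planted clique conjecture, which fixes $q=1/2$. It is supported by the statistical query lower bounds of Feldman et al. (2013) for the bipartite problem; see Wu and Xu (2018, §4.1). Algorithms are given the parameters, and may use real arithmetic and Gaussian random variables.

**Theorem 3.** *Assume (PC), and fix $p<1$ and $\varepsilon>0$. If $J\le(N/k)^{2-\varepsilon}$, then every polynomial-time detector has worst-case risk at least $1-o(1)$. This holds even when $G_T$ is a disjoint union of paths.*

*Proof.* Let $\rho=3k/(2N)$ and $B=\lfloor1/(2\rho)\rfloor$. Independently assign each node to at most one of $B$ blocks, each block having probability $\rho$. Make each block a path, and let $\mathbf D$ be uniform on the blocks. By (A1) and a Chernoff bound, this is a valid instance with probability $1-o(1)$. By symmetry, we may take the test event to be block 1.

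Let $P_{11}$ be the joint law of the training data and this test event. Let $P_{10}$ be the law with a null test example. Let $P_{00}$ be obtained from $P_{10}$ by also deleting the signal of block 1 from the training data. It suffices to show that neither $P_{11}$ nor $P_{10}$ can be efficiently distinguished from $P_{00}$.

*Isolating one block.* Sample blocks $2,\dots,B$, and sample which training examples come from each of them. Call the remaining nodes and training examples *free*. Each free node independently belongs to block 1 with a probability $\rho_c\le2\rho$. Each free example independently carries block 1 with probability
$$\rho_r=\frac{p/B}{1-p+p/B}=O(k/N),$$
where we use $p<1$. All entries can be generated directly, except those at free nodes in the free examples and in the test example.

*Passing to bits.* Let $Q_1$ be $\mathcal N(\mu,1)$ conditioned to be at most $\mu+\sqrt{10\log N}$. Its density relative to $\mathcal N(0,1)$ is at most
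$$1/q:=2\exp\big(\mu^2/2+\mu\sqrt{10\log N}\big)=N^{o(1)}.$$
Hence $Q_0=(\mathcal N(0,1)-qQ_1)/(1-q)$ is a probability law. Both laws can be sampled by rejection.

Replace a bit $x$ by a draw from $Q_x$. This maps a Bernoulli$(q)$ bit to $\mathcal N(0,1)$, and maps the bit 1 to within total variation $N^{-5}$ of $\mathcal N(\mu,1)$. There are $O(N^3)$ entries. So it suffices to treat the remaining entries as bits that equal 1 where there is signal and are Bernoulli$(q)$ elsewhere.

*Using the hypothesis.* Put $\rho_0=\max\{\rho_r,\rho_c/q\}=(k/N)N^{o(1)}$. Consider a Bernoulli$(q)$ matrix with at most $J$ rows and $N$ columns. We claim that no efficient algorithm notices the planting of an all-ones submatrix, whose rows and columns are selected independently with given probabilities at most $\rho_0$.

Choose $0<\varepsilon'<\min\{\varepsilon,1\}$ with $(1-\kappa)(2-\varepsilon')>1$. Set $n=\lceil(N/k)^{2-\varepsilon'}\rceil$ and $K=\lceil\rho_0n\rceil$. Then $J+N=o(n)$, and $K\le n^{1/2-c}$ for some fixed $c>0$.

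Given a graph on $n$ vertices, take the adjacency matrix between two disjoint vertex sets of the required sizes. Drawing $j$ balls with and without replacement from a two-color urn of size $n$ gives laws within total variation $4j/n$ (Diaconis and Freedman, 1980). Clique memberships of the selected vertices are therefore within $o(1)$ of independent Bernoulli$(K/n)$ variables. Replacing rows and columns independently by fresh Bernoulli$(q)$ bits thins these probabilities to the required values. The claim now follows from (PC).

*Including the test example.* The claim directly compares $P_{10}$ with $P_{00}$. Under $P_{11}$, first generate the test bits, which are independent with mean $q'=q+\rho_c(1-q)$. Given these bits, nodes with bit 0 are outside block 1. Nodes with bit 1 belong to it independently with probability $\rho_c/q'\le\rho_0$.

Apply the claim to the columns with test bit 1, and fill the other columns with fresh bits. Then $P_{11}$ is indistinguishable from the version of $P_{00}$ whose test bits have mean $q'$ in place of $q$. That version has $\chi^2$ divergence at most $(1+\rho_c^2/q)^N-1$ from $P_{00}$. This is $o(1)$ by (A1). ∎

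## 5 Related Work

For a known graph, detection thresholds have been studied by Arias-Castro et al. (2008, 2011), Addario-Berry et al. (2010), and Arias-Castro and Grimmett (2013). Lemma 4 is a variant of the tree threshold of Arias-Castro et al. (2008), with an unknown starting node. These works do not involve training data.

Networks have been inferred from known affected sets (Angluin et al., 2010), from infection times (Netrapalli and Sanghavi, 2012), and from noisy times with exact infection status (Hoffmann and Caramanis, 2019). Our use of the number of components as a potential follows Angluin et al., and the merging rounds resemble Borůvka's spanning tree algorithm. In our setting the affected sets are unobserved, and the graph need not be identifiable.

Sharpnack (2018) learns a pattern from a finite dictionary by averaging scan statistics over many examples. His test concerns the whole collection, and matches the known-pattern guarantee when the sample size dominates the logarithm of the dictionary size. The analogous condition for graphs would be $J\gg N\Delta\log N$. Theorem 1 concerns a single new event, and needs fewer examples by a factor of order $k\mu^2$.

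The averaged scan adapts exponential weighting and progressive mixtures (Vovk, 1990; Yang and Barron, 1999). Passing from a small total divergence to a small increment, as in Lemma 3, is familiar from work on all-or-nothing transitions (Reeves et al., 2019). Theorem 3 uses the subsampling idea of Berthet and Rigollet (2013), and the conversion of bits to Gaussians of Ma and Wu (2015) and Brennan et al. (2018). Even et al. (2025) give related low-degree lower bounds for recovering latent clusters.

## 6 Conclusions and Future Work

We showed that unlabeled events can replace knowledge of a bounded-degree graph, even when no event is detectable on its own. The minimax risk is asymptotically $\min\{1,J^*/J\}$ under (A3), and has this order for all event sizes allowed by (A1) once $\mu^2\ge200\log\Delta$. A learned weighted graph reaches the worst-case known-graph threshold in polynomial time.

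The results assume a known, common signal strength in Gaussian noise. The algorithm is intended as a theoretical guarantee, and we have not tested it on data. Theorem 3 is conditional on (PC) and does not cover $p=1$. Natural next steps are to settle that case and to treat count data with unequal signal strengths.

## Appendix A: Proofs of Lemmas 1–6

**Proof of Lemma 1.** A tree with $j$ edges, rooted at the given node, is an image of one of at most $4^j$ rooted plane trees. Fix a plane tree, and sum $\prod_ew(e)$ over all placements of its non-root nodes. Summing from the leaves inward gives at most 1. Each tree of cost at most $c$ contributes at least $e^{-c}$, which proves the first claim. For the second, give each edge weight $1/\Delta$ and count spanning trees. ∎

**Proof of Lemma 2.** Write $\mathbb E_0$ for expectation over a null example. Lemma 1 gives $\mathbb E_0e^{F_G-b}\le1$, so $\mathbb E_0e^{f_G}\le1+e^{-z}$. Since $e^{g_j}$ is a weighted average of the $e^{f_G}$,
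$$0\le g_j\le\Lambda,\qquad \mathbb E_0e^{g_j}\le1+e^{-z}.$$
Hence the false alarm probability is at most $2e^{-z}$, and $\mathbb E_0g_j\le e^{-z}$.

Let $\beta$ be the miss probability. The example $X^j$ is independent of the function $g_j$, and $\Lambda-z=kh_0$. Therefore
$$\frac1J\sum_j\mathbb E\,g_j(X^j)\le e^{-z}+p(\Lambda-kh_0\beta).\tag{5}$$

The sum also telescopes:
$$\sum_jg_j(X^j)=\log\Big(\frac1{|\mathcal G|}\sum_Ge^{\sum_jf_G(X^j)}\Big)\ge\sum_jf_{G_T}(X^j)-\log|\mathcal G|.$$
Every event contains a connected $k$-subset of $G_T$, whose score has the form $k\mu^2/2+\mu\sqrt k\,\xi$. On such an example,
$$\Lambda-f_{G_T}\le\mu\sqrt k\,(-\xi-\sqrt k)_+,$$
which has mean at most $\mu\sqrt k\,e^{-k/2}$. On a null example, $f_{G_T}\ge0$. Comparing with (5),
$$pkh_0\beta\le\frac{\log|\mathcal G|}{J}+p\mu\sqrt k\,e^{-k/2}+e^{-z}.$$

Graphs in $\mathcal G$ have at most $N\Delta/2$ edges, so $|\mathcal G|\le(eN/\Delta)^{N\Delta/2}\le N^{N\Delta/2}$. The condition $h_0\ge\mu$ forces $\mu\ge8$, and the stated bound follows. ∎

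**Proof of Lemma 3.** Consider a random instance on $N-k$ nodes. Let $P_j$ be the law of $j$ examples that all contain events, averaged over the instance. Let $P_\emptyset$ be the law of one null example. Call the random instance *hard up to $J_1$* if $J_1\to\infty$ and
$$\max_{j\le J_1}\mathrm{TV}(P_{j+1},P_j\otimes P_\emptyset)\to0.$$
We claim that this implies
$$\mathcal R^*\ge(1-o(1))\min\{1,J_1/(pJ)\}.\tag{6}$$

Put a path on the other $k$ nodes. Let an event come from the hard instance with probability $\delta=\min\{1,(J_1-J_1^{2/3})/(pJ)\}$, and be this path otherwise. Tell the detector which training examples come from the hard instance. By Chebyshev's inequality, there are at most $J_1$ of them with probability $1-o(1)$. The other examples carry no information about that instance. The false alarm probability plus the miss probability on hard events is therefore at least $1-o(1)$. The risk is at least $\delta$ times this sum, which proves (6).

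Write $d=\Delta/2$.

*Part a).* Let $n$ be the largest multiple of $d$ with $kn\le N-k$, so that $n\sim N/k$. Form $k$ layers of $n$ nodes, each split into $d$ equal classes. For each $i<k$ and $a\le d$, independently choose a uniformly random $d$-to-one map $\phi_{i,a}$ from layer $i$ onto class $a$ of layer $i+1$. Join each $x$ to $\phi_{i,a}(x)$. All degrees are at most $\Delta$.

An event is a walk that starts uniformly in layer 1 and takes uniformly random forward edges. Given the graph, it is uniform on every layer, and it uses each edge with probability $1/(nd)$.

Fix $\zeta\in(0,1)$ and set $J_0=\lfloor(1-\zeta)nd\log N/h\rfloor$. Let $\mathcal K(j)=\mathrm{KL}(P_j\|P_\emptyset^{\otimes j})$. We will show that
$$\mathcal K(J_0)=o(J_0).\tag{7}$$
To see that this suffices, note that
$$\mathcal K(j+1)-\mathcal K(j)=\mathrm{KL}(P_{j+1}\|P_j\otimes P_\emptyset)=\mathcal K(1)+I(X^{j+1};X^1,\dots,X^j).$$
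By exchangeability, these increments are nondecreasing. For $j\le(1-\zeta)J_0$ they are at most $\mathcal K(J_0)/(\zeta J_0)=o(1)$. By Pinsker's inequality, the instance is hard up to $(1-\zeta)J_0\sim(1-\zeta)^2pJ^*$. Part a) then follows from (6), since $\zeta$ is arbitrary.

To prove (7), apply the chain rule layer by layer. The first layer contributes at most $J_0\log(1+e^{\mu^2}/n)=o(J_0)$.

For layer $i+1$, condition on the positions of all walks in layer $i$. Group the examples by their position $x$, and apply the chain rule again over the nodes $x$ in a fixed order. When treating $x$, also condition on the forward neighbors of the earlier nodes. By convexity, this extra conditioning can only increase the expected divergence. It also makes the current group of entries independent of the earlier data.

Suppose that $r$ nodes of the layer remain, including $x$. The targets $U_a=\phi_{i,a}(x)$ are then independent, and each takes any given value with probability at most $\pi_r=\min\{1,d/r\}$. For an example $j$ in the group, let $a_j$ be the class it chooses, and put $y_{j,v}=\exp(\mu X^j_v-\mu^2/2)$. The group's likelihood ratio is
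$$L=\mathbb E'\prod_jy_{j,U'_{a'_j}},$$
where $\mathbb E'$ averages over an independent copy $(U',a')$.

Let $y_j=y_{j,U_{a_j}}$ be the factor at the affected node. Factors at unaffected nodes have mean 1. The copy hits the affected node of example $j$ only if $a'_j=a_j$ and $U'_{a_j}=U_{a_j}$. Hence
$$\mathbb E[L\mid U,(a_j),(y_j)]\le\prod_{a=1}^d\big(1+\pi_re^{\Omega_a}\big),\qquad \Omega_a=\sum_{j:\,a_j=a}\log(1+y_j/d).$$
Jensen's inequality now gives
$$\mathcal K(J_0)\le o(J_0)+kd\sum_{r=1}^n\mathbb E\log(1+\pi_re^\Omega).\tag{8}$$
Here $\Omega$ is a sum of a Binomial$(J_0,1/(nd))$ number of independent copies of
$$\omega=\log\big(1+e^{\mu^2/2+\mu\xi}/d\big)\le h+\log4+\mu|\xi|.$$

Choose a constant $\theta>0$ with $(1-\zeta)(e^\theta-1)<(1-\zeta/2)\theta$, and put $\lambda=\theta/h$. Since $h$ is of order $\mu^2\to\infty$, we have $\lambda\le1$ and $\mathbb Ee^{\lambda\omega}\le e^\theta+o(1)$. For large $N$, therefore,
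$$\mathbb Ee^{\lambda\Omega}\le\exp\Big(\frac{J_0}{nd}(\mathbb Ee^{\lambda\omega}-1)\Big)\le\exp\Big(\frac{(1-\zeta/2)\theta\log N}{h}\Big).$$
Use the inequality $\log(1+x)\le x^\lambda/\lambda$. Each term of (8) with $r\ge dN^{1-\zeta/4}$ is at most
$$\frac h\theta\exp\Big(-\frac{\theta\zeta\log N}{4h}\Big)=o(1/k),$$
because $h\le k$, and $\log N/h\gg\log k$ by (A3).

Each remaining term is at most $\log2+\mathbb E\,\Omega=O(\log N)$. Since $k=N^{o(1)}$, these terms form a fraction $N^{-\zeta/4+o(1)}$ of the total, and also contribute $o(1/k)$ on average. Thus (8) is $o(J_0)+o(nd)=o(J_0)$, which proves (7).

*Part b).* Take $d$ independent, uniformly random families of $\lfloor N/(2k)\rfloor$ disjoint $k$-sets among the $N-k$ nodes. Make each set a path, and let events be uniform over these $B\sim N\Delta/(4k)$ sets. Degrees are at most $\Delta$. Put $c_0=1/2-\kappa$ and $J_1=c_0B\log N/(2\mu^2)$.

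For $j\le J_1$, reveal the index of the set used by each example, drawing an unused index for a null test example. Reveal all sets except the test set $T$. Then $T$ is uniform among the $k$-subsets of a set of at least $N/2$ nodes.

Suppose that $T$ occurs $a$ times in training. By Chebyshev's inequality, $(a+1)\mu^2\le c_0\log N$ with probability $1-o(1)$, uniformly in $j$. In that case, the $a+1$ examples carrying $T$ have $\chi^2$ divergence from pure noise equal to
$$\mathbb E\,e^{(a+1)\mu^2|T\cap T'|}-1\le\Big(1+\frac{2k}{N}N^{c_0}\Big)^k-1=o(1).$$
Here $T'$ is an independent copy of $T$, and we used $\Pr(C\subseteq T')\le(2k/N)^{|C|}$ for every set $C$. The same bound holds when the test example is replaced by noise. So the instance is hard up to $J_1$, and (6) applies. ∎

**Proof of Lemma 4.** Let $d=\Delta/2$, and let $n=d^{\,l}$ be the largest power of $d$ with $kn\le N$. Form $k$ layers, each indexed by the words of length $l$ over $d$ letters. Join a word to the words of the next layer obtained by deleting its first letter and appending any letter. Degrees are at most $\Delta$.

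An event is the path of consecutive length-$l$ windows in a uniformly random string of length $k+l-1$. This instance is fixed and known, so training data are irrelevant. Let $L$ be the likelihood ratio of the test example. All expectations below are under the alternative.

Two independent events agree on an interval $I$ of layers with probability $d^{-(|I|+l-1)}$. Distinct maximal intervals of agreement use disjoint letters, since they are separated by a letter on which the strings differ. Let $y_i$ be the likelihood ratio at the affected node of layer $i$. Averaging over the unaffected entries gives
$$\mathbb E[L\mid S,(y_i)]\le e^W,\qquad W=\frac dn\sum_I\prod_{i\in I}\frac{y_i}d.$$

For $0<\lambda\le1$, put
$$\varrho=\mathbb E(y_i/d)^\lambda=\exp\big(\lambda[(1+\lambda)\mu^2/2-\log d]\big).$$
If $\varrho<1$, subadditivity of $x^\lambda$ and $n>N/(kd)$ give
$$\mathbb EW^\lambda\le k\Big(\frac{kd^2}{N}\Big)^\lambda\frac{\varrho}{1-\varrho}.$$
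In the first case of the lemma, take $\lambda=1$, so that $\varrho\le2^{-1/2}$. In the second, take $\lambda=\varepsilon/2$; then $\Delta\to\infty$, $\varrho\to0$ and $k=N^{o(1)}$. In both cases $W\to0$ in probability.

Since $\mathbb E[1/L]=1$, for every $\delta>0$ we have
$$\mathbb E\big[(L+1/L-2)\mathbf 1\{W\le\delta\}\big]\le e^\delta-1+o(1).$$
Hence $L\to1$ in probability. The total variation distance $\mathbb E(1-1/L)_+$ between the hypotheses therefore tends to zero. ∎

**Proof of Lemma 5.** Call a component of $G_{r-1}[S]$ *small* if it has at most $s$ nodes. There are at least $c_{r-1}-2k/s$ small components. Since $s<k$ and $G_T[S]$ is connected, each has a true edge leading to another component. Put $z_r=\mathbb E\,c_r/(2k)\le1$. The Cauchy–Schwarz and Jensen inequalities give
$$\sum_{uv\in G_T}W_r(u,v)\ge\mathbb E\sum_{C\text{ small}}\frac1{|C|}\ge2k\,(z_{r-1}-1/s)_+^2.$$
The edges of $G_T$ split into at most $2\Delta$ matchings. A matching has at most $N/2$ edges, so $M_r$ has true weight at least
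$$k(z_{r-1}-1/s)_+^2/\Delta-N\eta.$$

Each node meets at most one edge of $M_r$. A component therefore contributes at most 1 to $\sum_{uv\in M_r}(a(u,v)+a(v,u))$, and it contributes only if $M_r$ joins it to another component. The number of components falls by at least half this sum. Hence
$$z_r\le z_{r-1}-\frac{(z_{r-1}-1/s)_+^2}{4\Delta}+\frac1{4\Delta\tau^2}.$$

For large $N$ and $z_{r-1}\ge2/s$, this gives $z_r\le z_{r-1}-z_{r-1}^2/(32\Delta)$, and so $1/z_r\ge1/z_{r-1}+1/(32\Delta)$. The sequence $z_r$ is nonincreasing. For $r\le\Delta s$ we conclude that
$$z_r\le\max\Big\{\frac2s,\ \frac1{1+r/(32\Delta)}\Big\}\le\frac{32\Delta}{\Delta+r}.\qquad∎$$

**Proof of Lemma 6.** Fix $u$, and let $b_i=\Pr(u\in S,A_{u,i})$ for $1\le i\le Q+1$. This sequence is nonincreasing, with $b_1=\Pr(u\in S)$.

The lists of $u$ are disjoint, so they fire independently given $S$. If $|S\cap\Gamma_{u,i}|\ge\ell/Q$, the sum over this list has mean at least $\mu\ell/Q\ge\sqrt{6\ell\log N}$. The list then fires with probability at least $1/2$. Consequently,
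$$\frac1\ell\sum_{v\in\Gamma_{u,i}}W'_i(u,v)\le\frac{b_i}Q+\Pr\big(u\in S,\ A_{u,i},\ |S\cap\Gamma_{u,i}|\ge\ell/Q\big)\le\frac{b_1}Q+2(b_i-b_{i+1}).$$

For some $i\le Q$, the right side is at most $3b_1/Q$. If $u$ never lists $v$, then in that round the estimate for $v$ was no larger than that of any member of $\Gamma_{u,i}$. Hence
$$\Pr(u\in S,\ v\in S,\ A)\le W'_i(u,v)\le\frac{3\Pr(u\in S)}Q+2\eta.$$

Every true edge missing from $H$ has an endpoint that never lists the other. Summing over $u$ and its at most $\Delta$ true neighbors, and using $\sum_u\Pr(u\in S)\le2k$, we obtain
$$\mathbb E[m(S)\mathbf 1_A]\le\frac{6k\Delta}Q+2N\Delta\eta\le\frac{8k}{\tau^2}.\qquad∎$$
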